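# Range-Free Game Solving via One-Sided Regret Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret minimization is the standard way to solve two-player zero-sum imperfect-information games. Its guarantees are proportional to a bound $G$ on the absolute value of the instantaneous regrets. Initial regret reduction (IRR) was recently proposed to limit the influence of very bad actions, but its regret bound on $n$ actions is still $O(G\sqrt{nT})$. We show that negative regrets can be removed from this bound. We propose one-sided regret reduction (ORR), a parameter-free learner with regret $O(G^+\sqrt{nT})$ on every real loss sequence, where $G^+\le G$ is the largest *positive* instantaneous regret. IRR, regret matching+ and exponential weights can all have linear regret while $G^+=1$. On a game tree with $d$ sequences, ORR has regret $O(G^+\sqrt{dT})$ plus a term polylogarithmic in $T$, where $G^+$ is now the largest one-round gain of a best response. The leading term contains neither the depth nor a logarithm, and we prove that it is optimal up to an absolute constant on every tree. Sampled play satisfies $G^+\le1$ automatically, so the same bound holds for expected regret under outcome sampling.

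## 1 Introduction

Counterfactual regret minimization (CFR) (Zinkevich et al., 2007) solves an imperfect-information game by placing a regret minimizer at each information set. The usual choices are regret matching+ (RM+) (Tammelin, 2014), discounted regret matching (Brown & Sandholm, 2019) and predictive regret matching+ (PRM+) (Farina et al., 2021).

These methods are sensitive to actions with very large losses. Anonymous (2026) responds with IRR, which scales down the first positive regret once. The main theorem of that paper assumes $\|r^t\|_\infty\le G$ for all instantaneous regrets $r^t$. It bounds the regret of IRR-PRM+ by

$$\sqrt3\,G\sqrt{nT}+G, \tag{1}$$

with $1$ in place of $\sqrt3$ for IRR-RM+. In a game with information sets $\mathcal I$, this gives exploitability $O((\gamma+1)G|\mathcal I|\sqrt{n/T})$ under averaging weights $t^\gamma$.

The constant $G$ still charges for the bad actions. An action with loss $10^6$ that is played with probability $10^{-6}$ costs the learner one unit, but it makes $G$ about $10^6$. We ask whether (1) can hold when only the positive regrets are bounded. It cannot hold for IRR, but it holds for a different reduction, and under this weaker hypothesis the rate $\sqrt{nT}$ is optimal.

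We make three contributions.

- We propose ORR (Section 4) and prove (1) for it, up to a constant factor, with $G^+$ in place of $G$. Neither $G^+$ nor $T$ needs to be known. On a game tree the leading term is $G^+\sqrt{dT}$ (Theorem 2).
- We prove a matching lower bound for every learner on every tree (Theorem 3).
- In self-play, we replace the payoff range by the exploitability of the iterates, and $|\mathcal I|\sqrt n$ by $\sqrt{|\mathcal I|n}$ in the leading term (Corollary 1). With sampled play and payoffs in $[0,1]$, we obtain a sample complexity whose leading term does not depend on the depth (Corollary 2).

Table 1: Leading terms of regret bounds, without constants. The player has $|\mathcal J|$ information sets, $d\le n|\mathcal J|$ sequences and $N$ pure strategies.

| Learner | One decision | Game tree | Worst case on two actions with $G^+\le1$ |
|---|---|---|---|
| RM+, PRM+, IRR | $G\sqrt{nT}$ | $G\lvert\mathcal J\rvert\sqrt{nT}$ | $T$ |
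| Exponential weights | $G\sqrt{T\log n}$ | $G\sqrt{T\log N}$ | $T$ |
| ORR | $G^+\sqrt{nT}$ | $G^+\sqrt{dT}$ | $\sqrt T$ |

## 2 Preliminaries

Fix one player in a finite game with perfect recall. Each information set $j\in\mathcal J$ has $n_j\ge2$ actions, since forced moves can be deleted. A *sequence* $\sigma=ja$ is an information set together with one of its actions. Let $\Sigma$ be the set of sequences and $d=|\Sigma|$. Let $\mathrm{par}(j)$ be the player's last sequence before $j$, or $\emptyset$ if there is none. A sequence is *terminal* if it is the parent of no information set. The *depth* $H$ is the largest number of decisions the player makes in one play. The strategies in sequence form are

$$\mathcal X=\Big\{x\in\mathbb R^\Sigma_{\ge0}:\ \sum_a x_{ja}=x_{\mathrm{par}(j)}\text{ for all }j\Big\},\qquad x_\emptyset=1 .$$

In round $t$ the learner plays $x^t\in\mathcal X$ and then observes $\ell^t\in\mathbb R^\Sigma$, which may depend on $x^1,\dots,x^t$. Define

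$$\mathrm{Reg}_T=\max_{x\in\mathcal X}\sum_{t=1}^T\langle x^t-x,\ell^t\rangle,\qquad g_t=\max_{x\in\mathcal X}\langle x^t-x,\ell^t\rangle,$$

$$G^+_T=\max_{t\le T}g_t,\qquad S_T=\sum_{t\le T}g_t\le TG_T^+ .$$

Thus $g_t\ge0$ is what a best response would have gained in round $t$.

A single decision among $n$ actions is the case $d=n$, $H=1$. There the instantaneous regret is $r^t=\langle x^t,\ell^t\rangle\mathbf 1-\ell^t$, and $g_t=\max_a r^t_a\le\|r^t\|_\infty$.

In a two-player zero-sum game, the *exploitability* $e(x,y)$ is the mean of the two players' best-response gains. We use two standard facts (Zinkevich et al., 2007). Suppose the players update simultaneously, and losses are multiplied by weights $w_t\ge0$ with sum $W_T>0$.

- The exploitability of the $w$-weighted average profile is the sum of the two regrets divided by $2W_T$.
- A player's regret is at most the sum, over its information sets, of the positive parts of the regrets for the counterfactual losses.

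## 3 The cost of negative regret

The first example shows that the two-sided hypothesis in (1) is necessary for the usual learners. The second is a setting where only the one-sided hypothesis is available.

### 3.1 A rarely played action with a large loss

Run RM+ or PRM+ on two actions, with or without IRR. Recall that the accumulator is $R^t=[R^{t-1}+r^t]^+$. RM+ plays proportionally to $R^t$, and PRM+ plays proportionally to $[R^t+r^t]^+$.

The loss $\ell^1=(0,2)$ gives $r^1=(1,-1)$. IRR multiplies this vector by some $s\in(0,1]$, and $s=1$ without IRR. So $R^1=(s,0)$ and the next strategy is $(1,0)$. From any state $R=(\rho,0)$ with $\rho\ge s$ and strategy $(1,0)$, play the following two rounds.

1. Give the loss $(s/2,0)$. Then $R=(\rho,s/2)$, and the next strategy has $x_1\ge x_2>0$.
2. Give the loss $(0,1/x_2)$. Then $r=(1,-x_1/x_2)$, so $R=(\rho+1,0)$ and the strategy returns to $(1,0)$.

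Repeating this gives $G_T^+=1$ and $\mathrm{Reg}_T\ge T/2$. The trouble is that RM+ forgets almost all of the large loss and readmits the action at once.

A learner that always gives both actions positive probability also fails. The losses $\ell^t=(0,1/x^t_2)$ give it $G^+_T=1$ and $\mathrm{Reg}_T=T$. This covers exponential weights and the Tsallis and log-barrier regularizers.

### 3.2 Sampled play

In outcome sampling (Lanctot et al., 2009), the learner sees one play of the game and its loss $u\in[0,1]$. If its last sequence was $\sigma$, it estimates the loss vector by $u/x_\sigma$ at $\sigma$ and zero elsewhere. This estimate has no a priori bound, so (1) gives no rate unless exploration is forced. However, the estimate is nonnegative and its inner product with $x$ is $u$. Hence $g_t\le1$ in every round, for every learner.

## 4 One-sided regret reduction

**Construction.** For $L\in\mathbb R^\Sigma$, define best-response values and *advantages* from the leaves upward:

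$$V_\sigma(L)=L_\sigma+\sum_{j:\,\mathrm{par}(j)=\sigma}V_j(L),\qquad V_j(L)=\min_aV_{ja}(L),\qquad A_{ja}(L)=V_{ja}(L)-V_j(L).$$

Replacing $\ell^t$ by $A(\ell^t)\ge0$ changes no regret, and $\langle x^t,A(\ell^t)\rangle=g_t$ (Lemma 1). After scaling, it therefore suffices to handle nonnegative losses on which the learner itself pays at most one.

Let $m_\sigma$ count the sequences at or below $\sigma$, and let $m_j=\sum_am_{ja}$. The *balanced strategy* $\theta\in\mathcal X$ is given by $\theta_{ja}=\theta_{\mathrm{par}(j)}m_{ja}/m_j$. For $\eta\in(0,1]$ we use a shifted Bose–Einstein entropy:

$$\psi(x)=\sum_{\sigma\in\Sigma}\phi\Big(\eta+\frac{x_\sigma}{\theta_\sigma}\Big),\qquad \phi(z)=z\ln z-(1+z)\ln(1+z). \tag{2}$$

> **Algorithm 1: the core learner, with parameter $\eta\in(0,1]$.** Start with $L^0=0$. In round $t$:
>
> 1. Play $x^t=\arg\min_{x\in\mathcal X}\ \langle x,L^{t-1}\rangle+\psi(x)/\eta$.
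> 2. Receive $c^t\ge0$ with $\langle x^t,c^t\rangle\le1$.
> 3. Reduce it: set $\hat c^t_\sigma=\min\{c^t_\sigma,\,1/(\eta\theta_\sigma)\}$ if $x^t_\sigma>0$, and $\hat c^t_\sigma=0$ otherwise.
> 4. Set $L^t=L^{t-1}+\hat c^t$.

> **Algorithm 2: ORR.** Play the strategy of the current core learner, or $\theta$ if there is none yet. After each round $t$ with $G^+_t>0$:
>
> 1. Round $G^+_t$ up to an integer power of two, $P$. Round $\max\{G^+_t,S_t/d\}$ up to an integer power of two, $Q$.
> 2. If the pair $(P,Q)$ is new, start a new core learner with $\eta=\sqrt{P/Q}$. Otherwise pass $A(\ell^t)/P$ to the current one.

For a single decision, step 1 of Algorithm 1 is

$$x_a=\frac1n\Big[\frac1{e^{\eta(L_a-\nu)/n}-1}-\eta\Big]^+,$$

where the scalar $\nu<\min_aL_a$ normalizes $x$. On a tree it is a separable, strictly convex program, which we assume is solved exactly.

**Why this reduction?** The shift by $\eta$ in (2) lets a sequence reach probability zero, which Section 3.1 shows is necessary. The cap in step 3 records enough of a large loss to keep that sequence out of play for a while. Since unplayed sequences record nothing, no sequence falls far behind its siblings. The recorded loss of $\theta$ therefore stays close to that of the best strategy.

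The curvature $\phi''(z)=1/(z+z^2)$ is chosen to use this fact. It splits the cost of an update into one part paid by the loss of $\theta$ and one part paid by the learner's own loss. Meanwhile the range of $\psi$ is only $2d$, with no logarithm.

## 5 Theoretical guarantees

We first bound the regret of the core learner and of ORR, and then show that the bound is optimal. Section 5.2 applies these results to games. The proofs are in Appendix B.

### 5.1 No-regret and optimality

**Theorem 1 (Known scale).** *For every sequence $c^t\ge0$ with $\langle x^t,c^t\rangle\le1$, the regret of Algorithm 1 on the losses $c^t$ is at most*

$$\frac{2d}\eta+3\eta\sum_{t=1}^T\langle x^t,c^t\rangle+2dH\Big(1+\ln\big(1+\tfrac1\eta\big)\Big). \tag{3}$$

*For $T\ge d$ and $\eta=\sqrt{d/T}$, this is at most*

$$B_T:=5\sqrt{dT}+2dH\log_2(4T/d).$$

**Theorem 2 (One-sided no-regret guarantee).** *For every sequence of real loss vectors, possibly adaptive, and every $T$, ORR satisfies*

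$$\mathrm{Reg}_T\le41\sqrt{d\,G^+_TS_T}+8\,dH\,G^+_T\log_2^2(4T/d). \tag{4}$$

*For a single decision among $n$ actions,*

$$\mathrm{Reg}_T\le69\sqrt{n\,G^+_TS_T}\le69\,\sqrt{nT}\,\max_{t\le T}\max_a r^t_a. \tag{5}$$

Bound (5) is never worse than (1) by more than a constant factor. It is smaller by an unbounded factor when the negative regrets are large.

**Theorem 3 (Optimality on every tree).** *For every tree, every $T\ge d$ and every deterministic learner, there is a loss sequence with $g_t=1$ for all $t$ and*

$$\mathrm{Reg}_T\ge\sqrt{dT}/1000 .$$

*For randomized learners, the same bound holds in expectation against an adversary that sees $x^t$.*

Consequently, the minimax regret under $G_T^+\le1$ is $\Theta(\sqrt{dT})$ on every tree once $T\ge dH^3$, with absolute constants. For a single decision this covers all $T\ge n$.

### 5.2 Rates in extensive-form games

**Corollary 1 (Full traversals).** *Let the players update simultaneously, with losses multiplied by weights $w_t\ge0$ of sum $W_T>0$. Let $e_t$ be the exploitability of the round-$t$ profile, and $\bar e$ that of the weighted average.*

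*(a) If each player $i$ runs ORR on its whole tree, then*

$$\bar e\le\frac{\max_{t\le T}w_te_t}{W_T}\sum_{i=1}^2\Big(41\sqrt{d_iT}+8d_iH_i\log_2^2(4T/d_i)\Big).$$

*(b) If ORR is run at each information set inside CFR, with unweighted instantaneous counterfactual regrets $r_j^t$, then*

$$\bar e\le\frac{35}{W_T}\sum_{j\in\mathcal I}\sqrt{n_jT}\,\max_{t\le T}\max_a w_tr^t_{j,a}.$$

Part (b) keeps the structure of CFR and implies the rate proved for IRR, up to a constant, for every $T$. For $w_t=t^\gamma$ with $\gamma\ge0$, and $n=\max_jn_j$, the leading term of part (a) is

$$O\Big((\gamma+1)\sqrt{|\mathcal I|n/T}\ \max_{t\le T}(t/T)^\gamma e_t\Big).$$

Each $e_t$ is at most the payoff range, and the initial profile enters with the factor $T^{-\gamma}$.

The quantities $e_t$ depend on the run. Under sampling, the one-sided hypothesis holds in advance. Suppose each play ends in a loss $u\in[0,1]$, and the opponent's strategy may depend on earlier plays. The learner knows its own tree. After play $t$ it sees only its last sequence $\sigma_t$ and its loss $u_t$. For a fixed $\xi\ge0$, it gives Algorithm 1 the vector

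$$c^t_{\sigma_t}=\frac{u_t}{x^t_{\sigma_t}+\xi\theta_{\sigma_t}},\qquad c^t_\sigma=0\quad(\sigma\ne\sigma_t), \tag{6}$$

with $c^t=0$ if it never acted. Regret is measured with the true expected losses $\ell^t$.

**Corollary 2 (Outcome sampling).** *Let $T\ge d$ and $\eta=\sqrt{d/T}$.*

*(a) With $\xi=0$, every $x\in\mathcal X$ satisfies $\mathbb E\sum_{t\le T}\langle x^t-x,\ell^t\rangle\le B_T$.*

*(b) Let $\delta\in(0,1)$, $\iota=\ln(2d/\delta)$ and $\xi=\sqrt{d\iota/T}$. Then $\mathrm{Reg}_T\le B_T+4\sqrt{d\iota T}$ with probability at least $1-\delta$.*

*In self-play, with $d=d_1+d_2$ and $H=\max_iH_i$, the average profile therefore has exploitability at most $\varepsilon\in(0,1)$ with probability $1-\delta$ after*

$$O\Big(\frac{d\log(d/\delta)}{\varepsilon^2}+\frac{dH\log(2H/\varepsilon)}{\varepsilon}\Big)\quad\text{plays.}$$

## 6 Related work

**CFR variants.** IRR (Anonymous, 2026) and discounting (Brown & Sandholm, 2019) reduce the effect of bad actions in practice, while their guarantees retain the payoff range. Stabilized and predictive forms of RM+ reach the rate $O(1/T)$ in matrix-game self-play (Farina et al., 2023; Zhang et al., 2025; Sullins & Kash, 2026; Nguyen et al., 2026). Those rates rely on the opponent's updates being predictable, and Corollary 1 does not match their exponent. Against arbitrary losses of bounded range, dilated entropy attains $G\sqrt{T\log N}$, which is nearly optimal (Fan et al., 2024). Theorem 3 shows that under the one-sided hypothesis, $d$ must replace $\log N$.

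**Losses of unknown or large range.** Scale-free bounds (Orabona & Pál, 2018) and multi-scale bounds (Chen et al., 2021) adapt to the magnitudes of the losses, counting both signs. Other work assumes few outliers (van Erven et al., 2021) or bounded moments (Moulin et al., 2025; Shibukawa & Ito, 2026). Theorem 2 allows arbitrarily large losses in every round.

**Freezing and bandit methods.** The closest earlier argument we know is the analysis of Green (Allenberg et al., 2006), developed further as freezing by Lykouris et al. (2018). It stops playing actions of small weight so that their estimated losses remain near the best one, and we borrow this idea. On a simplex with known scale, that argument can be read as a one-sided bound with an extra logarithmic factor. Width-independent packing algorithms use a related charging argument (Garg & Könemann, 2007).

Audibert & Bubeck (2009) removed the logarithm from expected bandit regret, and Lee et al. (2020) obtained small-loss bounds with the log-barrier. These learners have full support, so by Section 3.1 they do not satisfy Theorem 2. Shifted entropies appear in Buchbinder et al. (2014). To our knowledge, the logarithm-free bound for every loss sequence, its extension to trees and the lower bound for every tree are new.

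**Sampling in extensive-form games.** Balanced strategies were used by Farina et al. (2020), Bai et al. (2022) and Fiegel et al. (2023). The bias in (6) is implicit exploration (Neu, 2015), brought to these games by Kozuno et al. (2021). Fiegel et al. prove a sample complexity of $\tilde O(Hd/\varepsilon^2)$, which is nearly optimal when every step can pay a reward in $[0,1]$. Corollary 2 treats total payoffs in $[0,1]$, where our leading term has no factor $H$. For expected regret it also has no logarithm.

## 7 Conclusion

The bound $O(G\sqrt{nT})$ proved for IRR can be achieved when only the positive regrets are bounded. On a game tree the corresponding rate is $G^+\sqrt{dT}$, and no learner improves on it on any tree.

ORR has larger constants than IRR and a more expensive update, and we have not tested it experimentally. We do not know whether the lower-order dependence on the depth in (4) is necessary.

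# Appendix

Appendix A proves two standard identities in the form we need. Appendix B proves the results of Section 5 in the order stated.

## A Sequence-form identities

Write $V(L)=\sum_{j:\,\mathrm{par}(j)=\emptyset}V_j(L)$. Each of $V_\sigma$, $V_j$ and $V$ is nondecreasing in every coordinate of $L$.

**Lemma 1** (a form of the performance difference lemma of Kakade & Langford, 2002). *For all $x\in\mathcal X$ and $L\in\mathbb R^\Sigma$,*

$$\langle x,L\rangle=V(L)+\langle x,A(L)\rangle .$$

*Moreover, $V(L)=\min_{x\in\mathcal X}\langle x,L\rangle$.*

*Proof.* The constraints of $\mathcal X$ give

$$\langle x,A(L)\rangle=\sum_\sigma x_\sigma V_\sigma(L)-\sum_jx_{\mathrm{par}(j)}V_j(L).$$

Expanding $V_\sigma$ cancels every term with $\mathrm{par}(j)\ne\emptyset$ and leaves $\langle x,L\rangle-V(L)$. The second claim follows because $A(L)\ge0$ and every information set has an action of advantage zero. ∎

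Let $\Lambda\subseteq\Sigma$ contain all terminal sequences. The *$\Lambda$-balanced strategy* $\theta$ is defined as in Section 4, except that $m_\sigma$ counts only the elements of $\Lambda$ at or below $\sigma$. Put $\kappa_\sigma=1/\theta_\sigma$ for $\sigma\in\Lambda$, and $\kappa_\sigma=0$ otherwise. We take $\Lambda=\Sigma$ everywhere except in the proof of Theorem 3.

**Lemma 2.** *For all $L\in\mathbb R^\Sigma$, $\mu\in\mathbb R$ and $x\in\mathcal X$,*

$$V_\sigma(L+\mu\kappa)=V_\sigma(L)+\mu m_\sigma/\theta_\sigma,\qquad\langle x,\kappa\rangle=|\Lambda| .$$

*Proof.* Induct from the leaves. The ratio $m_{ja}/\theta_{ja}=m_j/\theta_{\mathrm{par}(j)}$ does not depend on $a$, so $V_j$ changes by $\mu m_j/\theta_{\mathrm{par}(j)}$. Hence $V_\sigma$ changes by

$$\mu\Big(\kappa_\sigma+\sum_{j:\,\mathrm{par}(j)=\sigma}m_j/\theta_\sigma\Big)=\mu m_\sigma/\theta_\sigma .$$

Taking $L=0$ and $\mu=1$ gives $A(\kappa)=0$ and $V(\kappa)=|\Lambda|$. Lemma 1 then gives the second identity. ∎

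## B Omitted proofs

**Setup.** We have $\phi(0)=0$, $\phi'(z)=-\ln(1+1/z)$ and $\phi''(z)=1/(z(1+z))$. So $\phi$ is convex and decreasing, and $\phi''$ is decreasing.

By Lemma 2, the numbers $z_\sigma=\eta+x_\sigma/\theta_\sigma$ have mean $1+\eta\le2$ for every $x\in\mathcal X$. Jensen's inequality and $\phi(2)=-\ln(27/4)>-2$ give

$$-2d\le\psi(x)\le0. \tag{7}$$

Put $\Gamma=\ln(1+1/\eta)$. Since $z_\sigma\ge\eta$, the function $\psi$ is smooth near $\mathcal X$, and coordinatewise

$$-\Gamma\kappa\le\nabla\psi(x)\le0. \tag{8}$$

We also use

$$1+\ln(1+\sqrt{2u})\le\log_2(4u)\qquad(u\ge1). \tag{9}$$

This holds at $u=1$. As functions of $\ln u$, the left side has slope at most $1/2$ and the right side has slope $1/\ln2$.

### The core learner (Theorem 1)

**Lemma 3 (The balanced strategy stays close to the best one).** *For every $t$,*

$$\langle\theta,L^t\rangle\le V(L^t)+(1+\Gamma)dH/\eta .$$

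*Proof.* We show by induction on $t$ that every sequence $\sigma=ja$ satisfies

$$A_\sigma(L^t)\le\frac{(1+\Gamma)m_\sigma}{\eta\theta_\sigma}. \tag{10}$$

This holds at $t=0$. Since $\hat c^t\ge0$, the value $V_j$ does not decrease in round $t$.

Suppose $x^t_\sigma=0$. Then $x^t$, and hence $\hat c^t$, vanishes at and below $\sigma$. So $V_\sigma$ is unchanged and $A_\sigma$ does not increase.

Suppose $x^t_\sigma>0$, and let $\tilde L=L^{t-1}+\nabla\psi(x^t)/\eta$. By first-order optimality, $x^t$ minimizes $\langle\cdot,\tilde L\rangle$ over $\mathcal X$. Lemma 1 gives $\langle x^t,A(\tilde L)\rangle=0$, so $V_\sigma(\tilde L)=V_j(\tilde L)$. By (8) and $0\le\hat c^t\le\kappa/\eta$,

$$\tilde L\le L^t\le\tilde L+(1+\Gamma)\kappa/\eta .$$

Monotonicity and Lemma 2 now give

$$V_\sigma(L^t)\le V_j(\tilde L)+\frac{(1+\Gamma)m_\sigma}{\eta\theta_\sigma}\le V_j(L^t)+\frac{(1+\Gamma)m_\sigma}{\eta\theta_\sigma},$$

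which proves (10).

Each sequence lies at or below at most $H$ sequences, so $\sum_\sigma m_\sigma\le dH$. Apply Lemma 1 with $x=\theta$. ∎

Let $U(L)=\min_{x\in\mathcal X}\{\langle x,L\rangle+\psi(x)/\eta\}$.

**Lemma 4 (Cost of one update).** *For every $t$,*

$$\langle x^t,c^t\rangle-\big(U(L^t)-U(L^{t-1})\big)\le\eta\langle x^t,c^t\rangle+2\eta\langle\theta,\hat c^t\rangle .$$

*Proof.* Drop the index $t$ and write $x'=x^{t+1}$. Let $z,z'$ be the arguments of $\phi$ in (2) for $x,x'$, and let

$$D(v',v)=\phi(v')-\phi(v)-\phi'(v)(v'-v)\ge0 .$$

First-order optimality of $x$ gives

$$U(L^t)-U(L^{t-1})\ge\langle x',\hat c\rangle+\frac1\eta\sum_\sigma D(z'_\sigma,z_\sigma).$$

So the left side of the lemma is at most $\sum_\sigma E_\sigma$, where

$$E_\sigma=x_\sigma c_\sigma-x'_\sigma\hat c_\sigma-D(z'_\sigma,z_\sigma)/\eta .$$

Fix $\sigma$, and put $\alpha=x_\sigma c_\sigma$ and $\beta=\eta\theta_\sigma\hat c_\sigma$. Both lie in $[0,1]$. It suffices to prove $E_\sigma\le\eta\alpha+2\beta$.

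If $x_\sigma=0$, then $E_\sigma\le0$. If $x_\sigma>0$ and the cap is active, then $\beta=1$ and $E_\sigma\le\alpha\le\beta$.

In the remaining case $\hat c_\sigma=c_\sigma$, so

$$\eta E_\sigma=\beta(z_\sigma-z'_\sigma)-D(z'_\sigma,z_\sigma).$$

This is nonpositive if $z'_\sigma\ge z_\sigma$. Otherwise, since $\phi''$ is decreasing,

$$D(z'_\sigma,z_\sigma)\ge\frac{(z_\sigma-z'_\sigma)^2}{2z_\sigma(1+z_\sigma)}.$$

Maximize the resulting quadratic in $z_\sigma-z'_\sigma$, and use $\beta z_\sigma=\eta(\alpha+\beta)$:

$$E_\sigma\le\frac{\beta^2z_\sigma(1+z_\sigma)}{2\eta}=\frac{\alpha+\beta}2\big(\beta+\eta(\alpha+\beta)\big)\le\eta\alpha+2\beta .\qquad∎$$

*Proof of Theorem 1.* Let $C=\sum_t\langle x^t,c^t\rangle$. Since $L^T\le\sum_tc^t$, the regret is at most $C-V(L^T)$. We may therefore assume $V(L^T)\le C$.

By (7), $U(L^T)-U(0)\le V(L^T)+2d/\eta$. Summing Lemma 4 and then applying Lemma 3 gives

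$$C-V(L^T)\le\frac{2d}\eta+\eta C+2\eta\langle\theta,L^T\rangle\le\frac{2d}\eta+3\eta C+2(1+\Gamma)dH .$$

This is (3). The bound $B_T$ follows from $C\le T$ and (9). ∎

### Unknown scale and horizon (Theorem 2)

*Proof of Theorem 2.* Write $G^+=G^+_T$ and $S=S_T$. If $S\le dG^+$, then $\mathrm{Reg}_T\le S\le\sqrt{dG^+S}$ and both claims hold. Assume $S>dG^+$, which implies $T>d$.

Rounds with $G_t^+=0$ contribute no positive regret. Group the other rounds into epochs according to the pair $(P,Q)$ computed after them.

The first round of an epoch contributes at most $P\le d\sqrt{PQ}$. The remaining rounds are played by one core learner. By Lemma 1, its inputs satisfy $\langle x^t,c^t\rangle=g_t/P\le1$, and these numbers sum to at most $dQ/P$. Multiplying (3) by $P$, the regret of the whole epoch is at most

$$6d\sqrt{PQ}+2dHP\big(1+\ln(1+\sqrt{Q/P})\big). \tag{11}$$

Both $P$ and $Q$ are nondecreasing powers of two, so $PQ$ at least doubles between epochs. In the last epoch, $P\le2G^+$ and $Q\le2S/d$. Therefore

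$$\sum_{\text{epochs}}d\sqrt{PQ}\le\frac{2}{1-2^{-1/2}}\sqrt{dG^+S}\le6.83\sqrt{dG^+S}. \tag{12}$$

Let $K=\log_2(4T/d)$. Since $S_t\le TG^+_t$, every epoch has $1\le Q/P\le2T/d$. So at most $K$ epochs share a value of $P$. By (9), the second term of (11) is at most $2dHPK$. The distinct values of $P$ sum to at most $4G^+$, so the second terms total at most $8dHG^+K^2$. Together with (12), this proves (4).

If $H=1$, use $1+\ln(1+u)\le2u$ for $u\ge1$ instead. Then (11) is at most $10d\sqrt{PQ}$, and (12) gives (5). ∎

### The lower bound (Theorem 3)

*Proof of Theorem 3.* Let $\Lambda$ be the set of terminal sequences, let $M=|\Lambda|$, and let $\theta$ be the $\Lambda$-balanced strategy. Every nonterminal sequence has at least two sequences directly below it, so $d\le2M$.

*Step 1: pair up terminal sequences.* Join the information set $j'$ to $j$ whenever, for some action $a$, it is the only information set with parent $ja$. Call the connected components *clusters*.

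Within a cluster, $\theta_\sigma/m_\sigma$ is constant, so all its terminal sequences have the same $\theta_\sigma$. Mass can also be moved freely between two terminal sequences of a cluster. Adjusting the sequences between them restores the constraints of $\mathcal X$ and changes no other terminal coordinate.

Let $b$ be the number of clusters with no cluster below them. Each of these has at least two terminal sequences. Every other cluster has at least two child clusters, so there are at most $2b$ clusters.

Pair the terminal sequences inside each cluster, leaving at most one per cluster unpaired. The number $k$ of pairs satisfies $k\ge b$ and $M\le2k+2b\le4k$. In particular, $d\le8k$.

*Step 2: define the adversary.* By Lemma 2, $p^t_\sigma=x^t_\sigma/(M\theta_\sigma)$ is a probability distribution on $\Lambda$. Draw $\sigma\sim p^t$. Give it loss $1/x^t_\sigma$, and give every other sequence loss zero. The learner pays one and some strategy pays zero, so $g_t=1$.

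For $\sigma\in\Lambda$, define

$$Z^t_\sigma=t-M\theta_\sigma\sum_{u\le t}\ell^u_\sigma .$$

In each round $Z_\sigma$ gains one, and it also loses $1/p^t_\sigma$ if $\sigma$ is drawn. Its expected increment is zero if $p^t_\sigma>0$ and one otherwise. Hence $\mathbb EZ^t_\sigma\ge0$.

By Lemma 2, the regret against $x\in\mathcal X$ equals $\sum_{\sigma\in\Lambda}x_\sigma Z^T_\sigma/(M\theta_\sigma)$. Start from $x=\theta$, and move the mass of each pair to its member with larger $Z^T$. This gives

$$\mathbb E\,\mathrm{Reg}_T\ge\frac2M\sum_{\text{pairs }\{\sigma,\tau\}}\mathbb E\max\{Z^T_\sigma,Z^T_\tau\}. \tag{13}$$

*Step 3: bound the drift of one pair.* Let $\lambda=\sqrt{kT}$. For a pair $\{\sigma,\tau\}$, define

$$\Phi=\lambda\ln\frac{e^{Z_\sigma/\lambda}+e^{Z_\tau/\lambda}}2=\frac{Z_\sigma+Z_\tau}2+\lambda\ln\cosh\frac{Z_\sigma-Z_\tau}{2\lambda}\le\max\{Z_\sigma,Z_\tau\}.$$

Let $q_\sigma,q_\tau$ sum to one and be proportional to $e^{Z_\sigma/\lambda},e^{Z_\tau/\lambda}$. Put $y_i=1/(\lambda p_i)$ for $i\in\{\sigma,\tau\}$. The conditional expected increment of $\Phi$ is

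$$\sum_{i\in\{\sigma,\tau\}}\frac{f_i(y_i)}{y_i},\qquad f_i(y)=q_iy+\ln(1-q_i+q_ie^{-y}),$$

where a term with $p_i=0$ equals $q_i$.

We have $f_i(0)=f_i'(0)=0$ and $f_i''(y)\ge q_\sigma q_\tau e^{-y}$ for $y\ge0$. Integrating twice,

$$f_i(y)\ge q_\sigma q_\tau(y-1+e^{-y})\ge\tfrac13q_\sigma q_\tau\min\{y,y^2\}.$$

So the expected increment of $\Phi$ is at least

$$\tfrac13q_\sigma q_\tau\min\{1,\,1/(\lambda p_\sigma)\}\ge0. \tag{14}$$

*Step 4: sum over pairs.* Let $F_t$ be the expected sum of the $k$ potentials after round $t$. Then $F_0=0$, and $F_t$ is nondecreasing by (14). Call a pair *separated* if $|Z_\sigma-Z_\tau|>\lambda$.

Suppose that at some time $t\le T$ the expected number of separated pairs exceeds $k/4$. Since $\ln\cosh(1/2)>1/9$ and $\mathbb EZ^t\ge0$, we get $F_T\ge F_t\ge k\lambda/36$.

Otherwise, consider any round. At most $k/4$ pairs have $p_\sigma+p_\tau>4/k$. So in expectation at least $k/2$ pairs are unseparated and have $p_\sigma\le4/k$. For such a pair, $q_\sigma q_\tau\ge e/(1+e)^2>1/6$. Since $k\le\lambda$, the quantity in (14) is at least $k/(72\lambda)$. Hence

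$$F_T\ge T\cdot\frac k2\cdot\frac k{72\lambda}=\frac{k\lambda}{144}.$$

In both cases, (13) and Step 1 give

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{2}{4k}\cdot\frac{k\lambda}{144}\ge\frac{\sqrt{dT/8}}{288}\ge\frac{\sqrt{dT}}{1000}.$$

For a deterministic learner, some realization of the losses attains at least this expectation. ∎

### Rates in games (Corollaries 1 and 2)

*Proof of Corollary 1.* For (a), each player's best-response gain for the weighted loss of round $t$ is at most $2w_te_t$. Apply (4) with $S_T\le TG^+_T$, add the two regrets and divide by $2W_T$. For (b), apply (5) to the weighted counterfactual losses at each information set, and use the two facts at the end of Section 2. ∎

*Proof of Corollary 2.* Write $\mathbb E_t$ for expectation given the past and both round-$t$ strategies. For $\sigma\in\Sigma$, the true loss $\ell^t_\sigma\ge0$ sums the losses of the outcomes whose last sequence is $\sigma$, weighted by the reach probabilities of chance and the opponent. Thus

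$$\mathbb E_t\big[u_t\mathbf 1\{\sigma_t=\sigma\}\big]=x^t_\sigma\ell^t_\sigma,\qquad 0\le\langle x,\ell^t\rangle\le1\quad(x\in\mathcal X).$$

Plays in which the learner never acts cost every strategy the same amount and do not affect regret.

The vector (6) satisfies $c^t\ge0$ and $\langle x^t,c^t\rangle\le1$. So on every sample path, Theorem 1 gives

$$\sum_t\langle x^t-x,c^t\rangle\le B_T\qquad\text{for all }x\in\mathcal X. \tag{15}$$

(a) For $\xi=0$ we have $\mathbb E_tc^t_\sigma=\ell^t_\sigma\mathbf 1\{x^t_\sigma>0\}$. Hence $\mathbb E_t\langle x^t,c^t\rangle=\langle x^t,\ell^t\rangle$ and $\mathbb E_t\langle x,c^t\rangle\le\langle x,\ell^t\rangle$. Take expectations in (15).

(b) We follow the argument of Neu (2015). If $d\iota>T$, the claim follows from $\mathrm{Reg}_T\le T$. Assume $d\iota\le T$.

For $u\in[0,1]$ and $v\in[0,1)$,

$$e^{uv}\le1+u(e^v-1)\le1+\frac{uv}{1-v}.$$

When $x^t_\sigma>0$, take $v=\xi\theta_\sigma/(x^t_\sigma+\xi\theta_\sigma)$ to obtain

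$$\mathbb E_t\,e^{\xi\theta_\sigma c^t_\sigma}\le1+\xi\theta_\sigma\ell^t_\sigma\le e^{\xi\theta_\sigma\ell^t_\sigma}.$$

This also holds when $x^t_\sigma=0$, since then $c^t_\sigma=0$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\sum_t(c^t-\ell^t)\le\iota\kappa/\xi$ coordinatewise. Lemma 2 then gives

$$\sum_t\langle x,c^t-\ell^t\rangle\le d\iota/\xi\qquad\text{for all }x\in\mathcal X. \tag{16}$$

Next, $\langle x^t+\xi\theta,c^t\rangle$ lies in $[0,1]$ and has conditional mean $\langle x^t,\ell^t\rangle$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_t\langle x^t,\ell^t\rangle\le\sum_t\langle x^t,c^t\rangle+\xi\sum_t\langle\theta,c^t\rangle+\sqrt{T\iota/2}.$$

By (16) with $x=\theta$, the middle term is at most $\xi T+d\iota$. Combining this with (15) and (16),

$$\mathrm{Reg}_T\le B_T+\frac{d\iota}\xi+\xi T+d\iota+\sqrt{T\iota/2}\le B_T+4\sqrt{d\iota T}.$$

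For self-play, apply (b) with $\delta/2$ to each player, giving the second player the loss $1-u_t$. The exploitability of the average is the sum of the two regrets divided by $2T$. Solving for $T$ gives the stated number of plays. ∎
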